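\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent{\bf Proof} }{\hfill$\blacksquare$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{alg}{Algorithm}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\NS}{\operatorname{NS}}

\title{The Cost of Polynomial-Time Rounding\\ in Spectral Alignment of Weighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral graph alignment relaxes a quadratic assignment problem to orthogonal matrices and rounds the result to a permutation. For positive semidefinite $n\times n$ inputs with simple spectra, Feizi et al.\ showed that rounding loses at most an $\eps^2$ fraction of the relaxed value if an optimal permutation is within $\eps$, in operator norm, of a relaxed optimum. Their rounding tries all $2^n$ choices of eigenvector signs. We determine how much of this guarantee survives in polynomial time, assuming $\mathrm{P}\neq\mathrm{NP}$. For inputs with eigenvalues in $[1,2]$ and $1/n\le\eps\le1/\sqrt{\log n}$, the best possible loss is $\Theta(\eps^2\log n)$. We prove both the lower bound and a matching algorithmic guarantee, so the threshold for efficient near-optimal alignment of such inputs is $\eps\asymp1/\sqrt{\log n}$. The algorithm is a noise-tolerant counterpart of the classical isomorphism test for graphs with simple spectrum. If one large eigenvalue is allowed, a constant loss is unavoidable even at $\eps=(\log n)^{-K}$, for every fixed $K$. Our hard instances are weighted, with entries of both signs.
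\end{abstract}

\section{Introduction}
Graph alignment is the task of pairing the nodes of two graphs so that their edges agree as much as possible. It is used to compare biological networks, to match shapes and to link social networks. Spectral methods solve a continuous relaxation of this task and then round the solution. This paper concerns the worst-case cost of the rounding.

Let $G_1$ and $G_2$ be real symmetric $n\times n$ matrices representing two weighted graphs. The alignment problem is the quadratic assignment problem (QAP)
\begin{align}\label{eq:qap}
\max_X\ f(X)\triangleq Tr(G_1XG_2X^T)
\end{align}
over permutation matrices $X$. Entries may be negative, as in the formulation of Feizi et al.\ \cite{feizi}, which penalizes mismatches by subtracting a multiple of the all-ones matrix. As in Section 4 of \cite{feizi}, we assume that both matrices are positive semidefinite with simple spectra:
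\[
G_1=\sum_i\lambda_iv_iv_i^T,\qquad G_2=\sum_i\mu_iu_iu_i^T,\qquad \lambda_1>\dots>\lambda_n\ge0,\quad \mu_1>\dots>\mu_n\ge0 .
\]
Let $V$ and $U$ be the orthogonal matrices with columns $v_i$ and $u_i$. Over orthogonal matrices, the maximum of $f$ is $\Lambda\triangleq\sum_i\lambda_i\mu_i$ \cite{finke}. It is attained on
\[
\cX_0\triangleq\{VSU^T:\ S=\diag(s),\ s\in\{-1,1\}^n\}.
\]
The {\it relaxation gap} of a permutation matrix is
\[
\gap(X)\triangleq\min_{X_0\in\cX_0}\|X-X_0\|_{op}.
\]
We call an instance {\it $\eps$-tight} if an optimal solution of \eqref{eq:qap} has gap at most $\eps$.

Theorem 4 of \cite{feizi} shows that, on an $\eps$-tight instance, solving a linear assignment problem for every member of $\cX_0$ gives a permutation whose value is within $\eps^2\Lambda$ of the optimum. The relative loss does not depend on $n$, but there are $2^n$ problems to solve. The LowRankAlign algorithm of \cite{feizi} avoids this cost heuristically, by keeping a few leading eigenvectors. We ask what any polynomial-time method can guarantee under the same hypothesis, and we obtain three results.

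{\bf 1. A logarithmic factor is necessary.} For $1/n\le\eps\le1/\sqrt{\log n}$, it is NP-hard to find a permutation with relative loss below $c\,\eps^2\log n$ on $\eps$-tight instances. This holds when the two matrices have the same eigenvalues, all in $[1,2]$ and separated by inverse polynomial distances (Theorem \ref{thm:hard}).

{\bf 2. For well-conditioned inputs it is sufficient.} Our algorithm {\it ParityAlign} has additive loss $O(\lambda_1\mu_1\,\eps^2n\log n)$ and runs in time polynomial in $n$ and $1/\eps$ (Theorem \ref{thm:alg}). If the eigenvalues lie in $[1,2]$, its relative loss is $O(\eps^2\log n)$.

{\bf 3. For general inputs no power of $\log n$ is sufficient.} If the largest eigenvalue is unrestricted, it is NP-hard to avoid a constant relative loss at $\eps=(\log n)^{-K}$, for every fixed $K$ (Theorem \ref{thm:spike}).

The logarithm comes from a tensor product of $r$ plane rotations through an angle $\theta$. Reversing one rotation moves the product by $O(\theta)$ in operator norm. Reversing a constant fraction of them moves each column by a squared distance of order $\min\{1,\theta^2r\}$. The product has $2^r$ rows, so $r$ can be of order $\log n$. The analysis of ParityAlign shows that nothing worse can happen, because a random walk on $O(n)$ states has entropy $O(\log n)$.

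Section \ref{sec:prior} reviews earlier work. Section \ref{sec:alg} presents ParityAlign, and Section \ref{sec:hard} presents the lower bounds. All proofs are in Section \ref{sec:proofs}.

\section{Review of Prior Work}\label{sec:prior}
We divide the related work into four groups.

{\bf 1. Spectral alignment:} Rounding the orthogonal relaxation goes back to Umeyama \cite{umeyama}. Reference \cite{feizi} weights the rounding by eigenvalues and proves the guarantee studied here. Later analyses of spectral and convex relaxations, such as \cite{glm,fmwx,mvvw}, concern correlated random matrices and do not give worst-case guarantees.

{\bf 2. Graphs with simple spectrum:} Leighton and Miller \cite{lm} gave a polynomial-time isomorphism test for these graphs. It was extended to bounded eigenvalue multiplicity in \cite{bgm}; see \cite{hds} for recent work on canonical forms. These results correspond to $\eps=0$. They use the fact that all automorphisms are commuting involutions, and the first step of ParityAlign is an approximate version of this fact. Reference \cite{abk} proves exact recovery by a convex relaxation under noise that is polynomially small in $n$. It assumes that no eigenvector is nearly orthogonal to the all-ones vector, which excludes symmetries. We know of no earlier polynomial-time guarantee of vanishing loss for all well-conditioned instances with an inverse polylogarithmic gap.

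{\bf 3. Hardness of alignment:} Maximum QAP is hard to approximate \cite{mms}, and exact alignment is NP-hard for restricted inputs such as trees and matrices of small rank \cite{grw}. Reference \cite{owwz} shows that nearly isomorphic graphs are hard to align, under a hypothesis on random 3XOR. Reference \cite{dgnn} studies robust isomorphism and QAP in terms of VC dimension. These results do not control the relaxation gap. Changing a single edge can move some eigenvector by a constant, whereas a small gap constrains all eigenvectors at once.

{\bf 4. Tools:} Our entropy argument follows the method of \cite{kv}, in the quantitative form used for harmonic functions in \cite{bdky}. Our reduction borrows parity gadgets from \cite{cfi,owwz}, the linearization of label cover from \cite{abss}, hashing at all scales from \cite{nn}, noisy and folded long codes from \cite{hastad}, and the replacement of a variable by linked copies from \cite{py}. It uses theorems of \cite{ds,bghsv,gw}, which are stated in Section \ref{sec:reduction}.

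\subsection{Relaxation Gap and Graph Isomorphism}
An isomorphism between graphs with simple spectrum has gap zero. The following perturbation bound shows that approximate isomorphisms have small gap, with no factor depending on $n$.

\begin{lemma}\label{lem:perturb}
Let $g=\min_i(\lambda_i-\lambda_{i+1})$ and $\eps\le1$. If a permutation matrix $X$ satisfies $\|G_1-XG_2X^T\|_{op}\le\eps g/4$, then $\gap(X)\le\eps$.
\end{lemma}

In the other direction, a permutation near $\cX_0$ has a large objective value.

\begin{lemma}\label{lem:value}
For every permutation matrix $X$ and every $s\in\{-1,1\}^n$,
\begin{align}\label{eq:value}
f(X)\ge\Lambda-\sum_i\lambda_i\mu_i\|Xu_i-s_iv_i\|^2 .
\end{align}
In particular, $f(X)\ge(1-\gap(X)^2)\Lambda$, and $f(X)\ge\Lambda-\lambda_1\mu_1\|X-X_0\|_F^2$ for all $X_0\in\cX_0$.
\end{lemma}
\begin{proof}
Both lemmas are proved in Section \ref{pf:basic}.
\end{proof}

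The exhaustive rounding of \cite{feizi} maximizes the right side of \eqref{eq:value} over $X$ and $s$, so Lemma \ref{lem:value} restates its guarantee. On an $\eps$-tight instance the optimal value lies between $(1-\eps^2)\Lambda$ and $\Lambda$. The difficulty is to find a good permutation.

\section{ParityAlign Algorithm}\label{sec:alg}
\subsection{Problem Formulation and Notation}
The input consists of the two eigendecompositions and $\eps$. Running time counts arithmetic operations and comparisons; on rational input our algorithm also has polynomial bit complexity. We take $n\ge2$ and write $\log$ for the logarithm to base two. We write $\odot$ for the entrywise product, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a real vector or matrix, $|\cdot|$ is the entrywise absolute value. For a vector over $\FF_2$ it is the Hamming weight. A permutation $\pi$ is identified with the matrix whose entries $X(a,\pi(a))$ are one.

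\subsection{ParityAlign Algorithm}
The first step confines all permutations of small gap to a family indexed by a vector space over $\FF_2$.

\begin{lemma}\label{lem:linear}
Let $\eps\le1/25$, and suppose that some permutation has gap at most $\eps$. In polynomial time one can compute a permutation $\phi_0$, a partition of $[n]$, and an identification of each part $O$ with a space $\FF_2^{r(O)}$, such that every permutation of gap at most $\eps$ has the form
\begin{align}\label{eq:family}
a\mapsto\phi_0(a+t_O)\quad(a\in O),\qquad\text{for some vectors } t_O\in\FF_2^{r(O)}.
\end{align}
\end{lemma}
\begin{proof}
See Section \ref{pf:linear}.
\end{proof}

Let $X_t$ be the matrix of \eqref{eq:family}, where $t=(t_O)_O$, and let $X_{\phi_0}$ be the matrix of $\phi_0$. Let $F$ be the block diagonal orthogonal matrix with $F(a,\chi)=2^{-r(O)/2}(-1)^{\langle a,\chi\rangle}$ for $a,\chi\in O$. Define
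\[
A\triangleq F^TV,\qquad B\triangleq F^TX_{\phi_0}U,\qquad d_\chi(t)\triangleq(-1)^{\langle\chi,t_O\rangle}\quad(\chi\in O).
\]
Since $F$ diagonalizes translations,
\begin{align}\label{eq:fourier}
F^T(X_t-VSU^T)U=\diag(d(t))B-AS .
\end{align}
Put $\sigma_{\chi i}=-1$ if $A_{\chi i}B_{\chi i}<0$, and $\sigma_{\chi i}=1$ otherwise. The $(\chi,i)$ entry of \eqref{eq:fourier} has absolute value $\big||A_{\chi i}|-|B_{\chi i}|\big|$ if
\begin{align}\label{eq:parity}
d_\chi s_i=\sigma_{\chi i},
\end{align}
and $|A_{\chi i}|+|B_{\chi i}|$ otherwise.

Each condition \eqref{eq:parity} is a linear equation over $\FF_2$ in $t$ and the bits of $s$. The unknown good solution may violate some of these equations, and one false equation is enough to defeat Gaussian elimination. The second step selects equations that are certain to be true.

\begin{lemma}\label{lem:certify}
Let $w$ be a doubly stochastic $n\times n$ matrix, $\sigma$ a sign matrix, and $0<\delta\le1/8$. Call a pair $d,s\in\{-1,1\}^n$ good if, in every row and every column, the entries violating \eqref{eq:parity} have total $w$-weight at most $\delta$. In time polynomial in $n$ and $1/\delta$ one can compute a set $\cT$ of entries such that
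\begin{itemize}
\item[(a)] every good pair satisfies \eqref{eq:parity} at every entry of $\cT$;
\item[(b)] the entries outside $\cT$ have total weight at most $64\,\delta n\ln(4n)$.
\end{itemize}
\end{lemma}
\begin{proof}
See Section \ref{pf:certify}.
\end{proof}

\begin{alg}[ParityAlign]\label{alg:pa}
Given $V$, $U$ and $0<\eps\le1/25$:

{\bf Step 1, Linearization:} Compute the family \eqref{eq:family} and the matrices $A$, $B$ and $\sigma$.

{\bf Step 2, Certification:} Compute $\cT$ by Lemma \ref{lem:certify}, with $w=A\odot A$ and $\delta=\eps^2$.

{\bf Step 3, Elimination:} Find any $(t,s)$ satisfying \eqref{eq:parity} on $\cT$. Return $X=X_t$ and $X_0=VSU^T$.

\noindent For $\eps>1/25$, return any permutation and any member of $\cX_0$.
\end{alg}

\subsection{Performance of ParityAlign}
\begin{theorem}\label{thm:alg}
There is an absolute constant $C$ with the following property. If some permutation has gap at most $\eps$, then ParityAlign runs in time polynomial in $n$ and $1/\eps$, and its output satisfies
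\[
\|X-X_0\|_F^2\le C\eps^2n\log n,\qquad f(X)\ge\Lambda-C\lambda_1\mu_1\,\eps^2n\log n .
\]
\end{theorem}
\begin{proof}
See Section \ref{pf:alg}.
\end{proof}

The permutation of small gap need not be optimal. As an example, take unweighted graphs with simple spectra and maximum degree $D$, and add $DI$ to their adjacency matrices. If some permutation has gap at most $\eps$, the number of mismatches made by ParityAlign exceeds the minimum by $O(D^2\eps^2n\log n)$.

\section{Lower Bounds for Polynomial-Time Rounding}\label{sec:hard}
\subsection{Optimality of ParityAlign}
Call an instance {\it explicit} if $G_1$ and $G_2$ are given with rational eigendecompositions and have the same eigenvalues, any two of which differ by at least $n^{-O(1)}$. The lower bounds hold for explicit instances, so they do not arise from numerical difficulties.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ with the following property. Let $\eps=\eps(n)$ be rational and computable in time polynomial in $n$, with $1/n\le\eps\le1/\sqrt{\log n}$. For explicit instances with all eigenvalues in $[1,2]$, it is NP-hard to distinguish the following cases:
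\begin{itemize}
\item[-] Every optimal permutation has gap at most $\eps$.
\item[-] Every permutation satisfies $f(X)\le(1-c\,\eps^2\log n)\Lambda$.
\end{itemize}
\end{theorem}
\begin{proof}
See Section \ref{pf:hard}.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\eps$ be as in Theorem \ref{thm:hard}. On $\eps$-tight instances with eigenvalues in $[1,2]$, ParityAlign has approximation ratio at least $1-4C\eps^2\log n$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has ratio $1-(c/2)\eps^2\log n$ on these instances for all large $n$.
\end{corollary}
\begin{proof}
The first claim holds since $\lambda_1\mu_1n\le4\Lambda$. In the first case of Theorem \ref{thm:hard}, the optimum is at least $(1-\eps^2)\Lambda$. For large $n$, an algorithm with the stated ratio would then return a value above $(1-c\,\eps^2\log n)\Lambda$, which is impossible in the second case.
\end{proof}

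Thus, on these instances, a ratio $1-o(1)$ is attainable when $\eps\sqrt{\log n}\to0$. It is NP-hard to attain when $\eps\sqrt{\log n}$ is bounded away from zero.

The next theorem shows that the factor $n\lambda_1\mu_1$ in Theorem \ref{thm:alg} cannot be replaced by $\Lambda$, even at the price of further logarithms.

\begin{theorem}\label{thm:spike}
There is an absolute constant $c'>0$ such that the following holds for every integer $K\ge1$. For explicit instances with all eigenvalues except the largest in $[1,2]$, it is NP-hard to distinguish the following cases:
\begin{itemize}
\item[-] Every optimal permutation has gap at most $(\log n)^{-K}$.
\item[-] Every permutation satisfies $f(X)\le(1-c')\Lambda$.
\end{itemize}
\end{theorem}
\begin{proof}
See Section \ref{pf:spike}.
\end{proof}

\subsection{Components of the Reduction}\label{sec:reduction}
We use three published results. A {\it label cover} instance consists of a bipartite multigraph, an alphabet $\Sigma$, and a (possibly partial) map $p_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. A labeling satisfies $e$ if $p_e$ sends the label of $u$ to the label of $v$. The value of the instance is the largest fraction of edges that a labeling satisfies.

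\begin{theorem}[Dinur and Steurer \cite{ds}]\label{thm:lc}
For every constant $\alpha>0$, it is NP-hard to decide whether a label cover instance of size $N$, with $|\Sigma|\le N$, has value $1$ or value at most $(\log N)^{-\alpha}$.
\end{theorem}

\begin{theorem}[Ben-Sasson et al.\ \cite{bghsv}]\label{thm:pcpp}
There are a constant $\beta>0$ and a polynomial-time algorithm as follows. The input is a linear system defining a nonempty affine subspace $\cA\subseteq\FF_2^k$. The output is a system of linear equations in $y\in\FF_2^k$ and auxiliary variables, with at most three variables per equation. Every $y\in\cA$ extends to a solution. If an assignment violates less than a $\beta$ fraction of the equations, then its $y$ is within Hamming distance $k/800$ of $\cA$.
\end{theorem}

Theorem \ref{thm:pcpp} is the constant-query PCP of proximity of \cite{bghsv} applied to a linear circuit, for which the proofs and tests are linear (Section 8.4 there). A translation handles affine subspaces, and each test splits into a bounded number of equations with at most three variables.

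\begin{theorem}[Goldreich and Wigderson \cite{gw}]\label{thm:rigid}
There is a constant $\gamma>0$ such that, given $m$, one can construct in time polynomial in $m$ a graph of bounded degree with at least $m$ and at most $O(m)$ vertices and the following property. If a permutation moves $j$ vertices, then the graph and its image differ in at least $\gamma j$ edges.
\end{theorem}

A bound in operator norm must hold in every part of the instance. We therefore need a decoding problem in which the errors are spread evenly, with exactly one in each block.

\begin{lemma}\label{lem:blocks}
Given a label cover instance of size $N$ and a power of two $r$ with $2\le r\le N$, one can construct in polynomial time a nonempty affine subspace $\cA\subseteq(\FF_2^r)^m$ such that
\begin{itemize}
\item[(a)] if the value is $1$, then some $t\in\cA$ has $|t_j|=1$ for all $j\in[m]$;
\item[(b)] if the value is at most $1/(2r)$, then every $t\in\cA$ has $\sum_j|t_j|\ge mr/50$.
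\end{itemize}
\end{lemma}
\begin{proof}
See Section \ref{pf:blocks}.
\end{proof}

The last component turns equations into an alignment instance. Its input consists of
\begin{itemize}
\item[-] a system $\cE$ of linear equations over $\FF_2$, with at most three variables in each;
\item[-] a list of $k$ variables, with repetitions allowed;
\item[-] rational $k\times k$ matrices $W$ and $\Delta$, with $W$ orthogonal and $\Delta$ diagonal, such that every row of $M\triangleq W\Delta W^T$ has norm at most one.
\end{itemize}
For an assignment $y$, let $y_{(j)}$ be the value of the $j$-th listed variable, and let $Y=\diag((-1)^{y_{(j)}})$. Define
\begin{align}\label{eq:phi}
\Phi(y)\triangleq\#\{\text{equations of $\cE$ violated by $y$}\}+\|M-YMY\|_F^2,\qquad\Phi^*\triangleq\min_y\Phi(y).
\end{align}
Define also $\cost(X)\triangleq\|G_1-XG_2X^T\|_F^2$. When the two spectra coincide, $\cost(X)=2(\Lambda-f(X))$.

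\begin{proposition}\label{prop:compile}
Given this input and a rational $0<\eta\le1/4$, one can construct symmetric matrices $G_1,G_2$ with rational eigendecompositions, in time polynomial in the input length and $1/\eta$. Their order $n=\Theta(|\cE|+k)$ does not depend on $W$, $\Delta$ or $\eta$, and the following hold.
\begin{itemize}
\item[(a)] They have the same eigenvalues, at least $\eta/n^{O(1)}$ apart. In a suitable order, these lie within an absolute constant $C_0$ of the diagonal entries of $\Delta\oplus0_{n-k}$.
\item[(b)] Every permutation has cost at least $\Phi^*-\eta$.
\item[(c)] Suppose that a solution of $\cE$ attains $\Phi^*$. Then for every permutation $X$ of minimum cost there is a solution $y$ of $\cE$ with $\Phi(y)\le\Phi^*+2\eta$ and $\gap(X)\le\|YW-WY\|_{op}$.
\end{itemize}
\end{proposition}
\begin{proof}
See Section \ref{pf:compile}.
\end{proof}

These matrices need not be positive semidefinite. Taking $C_0$ to be an integer, we {\it normalize} them by the map $G\mapsto\frac32I+G/(2C_0+2)$. This preserves gaps and multiplies all costs by one absolute constant. It sends into $[1,2]$ every eigenvalue whose corresponding entry of $\Delta\oplus0_{n-k}$ lies in $[-1,1]$.

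\section{Conclusion}
For inputs with eigenvalues in $[1,2]$, polynomial running time costs a factor of order $\log n$ in the rounding guarantee of \cite{feizi}, unless $\mathrm{P}=\mathrm{NP}$. For general positive semidefinite inputs it costs more than any power of $\log n$. Our lower bounds use signed weights and diagonal entries, and we have not proved them for unweighted graphs. That case remains open, as does the extension of ParityAlign to repeated eigenvalues.

\section{Proofs}\label{sec:proofs}
\subsection{Proofs of Lemmas \ref{lem:perturb} and \ref{lem:value}}\label{pf:basic}
For Lemma \ref{lem:perturb}, let $E=XG_2X^T-G_1$. By Weyl's inequality, the eigenvalues of $G_1+zE$ satisfy $|\lambda_i(z)-\lambda_j(z)|\ge|i-j|g/2$ for $0\le z\le1$. Choose a smooth orthogonal eigenvector matrix $V(z)$ with $V(0)=V$. Differentiating the eigenvector equation gives
\[
V(z)^TV'(z)=\Xi\odot\tilde E,\qquad\tilde E=V(z)^TEV(z),
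\]
where $\Xi_{ii}=0$ and $\Xi_{ij}=1/(\lambda_j(z)-\lambda_i(z))$ for $i\ne j$. Each row of $\Xi$ has norm at most $(2/g)(2\sum_{l\ge1}l^{-2})^{1/2}\le4/g$. For unit vectors $x$ and $y$,
\[
|x^T(\Xi\odot\tilde E)y|\le\Big(\sum_{i,j}x_i^2\Xi_{ij}^2\Big)^{1/2}\Big(\sum_{i,j}\tilde E_{ij}^2y_j^2\Big)^{1/2}\le\frac4g\|E\|_{op}\le\eps .
\]
Hence $\|V(1)-V\|_{op}\le\eps$. Since $V(1)=XUS$ for a diagonal sign matrix $S$, we get $\gap(X)\le\eps$.

For Lemma \ref{lem:value}, put $c_i=s_iv_i^TXu_i$. Then $f(X)=\sum_{i,j}\lambda_i\mu_j(v_i^TXu_j)^2\ge\sum_i\lambda_i\mu_ic_i^2$, and $c_i^2\ge2c_i-1=1-\|Xu_i-s_iv_i\|^2$. The two consequences follow from $Xu_i-s_iv_i=(X-VSU^T)u_i$.

\subsection{Proof of Lemma \ref{lem:linear}}\label{pf:linear}
Let $x_a$ and $y_b$ be the rows of $V$ and $U$. Distinct rows of $U$ are at distance $\sqrt2$. Consider the pseudometric $\rho(x,y)=\big\||x|-|y|\big\|$. Let $\omega(x,y)$ be the sign vector that equals $-1$ exactly where $x_iy_i<0$. Then
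\[
\rho(x,y)=\|\omega(x,y)\odot x-y\|=\min_{s\in\{-1,1\}^n}\|s\odot x-y\| .
\]
Call $a$ and $a'$ {\it neighbors} if $\rho(x_a,x_{a'})\le2\eps$, and let $\mathcal C$ be a connected component of this relation. Call an injection $\phi:\mathcal C\to[n]$ {\it admissible} if, for every $a\in\mathcal C$ and every neighbor $a'$ of $a$,
\begin{align}\label{eq:admissible}
\rho(x_a,y_{\phi(a)})\le\eps,\qquad\|\omega(x_a,y_{\phi(a)})\odot x_{a'}-y_{\phi(a')}\|\le7\eps .
\end{align}
Since $14\eps<\sqrt2$, the value $\phi(a)$ determines $\phi$ at every neighbor of $a$. So there are at most $n$ admissible maps on $\mathcal C$. We list them by trying each image of one row, propagating, and checking \eqref{eq:admissible}.

Let $\pi$ be any permutation of gap at most $\eps$, with sign vector $s$. Then $\|s\odot x_a-y_{\pi(a)}\|\le\eps$ for all $a$, which gives the first condition in \eqref{eq:admissible}. Put $\omega=\omega(x_a,y_{\pi(a)})$. We have $\|(\omega-s)\odot x_a\|\le2\eps$. For a neighbor $a'$ of $a$, it follows that
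\[
\|(\omega-s)\odot x_{a'}\|\le\|(\omega-s)\odot x_a\|+2\rho(x_a,x_{a'})\le6\eps .
\]
This gives the second condition, so the restriction of $\pi$ to $\mathcal C$ is admissible.

If $\phi$ is admissible, then $\pi^{-1}\phi(a)$ is a neighbor of $a$, by the triangle inequality for $\rho$. Thus all admissible maps have the same image $\pi(\mathcal C)$. Likewise, for admissible $\phi$ and $\psi$, the permutation $\psi^{-1}\phi$ of $\mathcal C$ sends each row to a neighbor.

Take admissible maps $\phi_1,\phi_2,\phi_3$ and a row $a\in\mathcal C$. Put $\omega_j=\omega(x_a,y_{\phi_j(a)})$ and $a'=\phi_2^{-1}\phi_3(a)$. By \eqref{eq:admissible},
\[
\|\omega_3\odot x_a-y_{\phi_3(a)}\|\le\eps,\qquad\|\omega_2\odot x_{a'}-y_{\phi_3(a)}\|\le7\eps,\qquad\|\omega_1\odot x_{a'}-y_{\phi_1(a')}\|\le7\eps .
\]
Hence the row of $U$ with index $\phi_1\phi_2^{-1}\phi_3(a)$ is within $15\eps$ of $\omega_1\odot\omega_2\odot\omega_3\odot x_a$. As $30\eps<\sqrt2$, only one row has this property. Therefore $\phi_1\phi_2^{-1}\phi_3$ does not depend on the order of the three maps.

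Fix an admissible $\phi_0$, and put $g_\phi=\phi_0^{-1}\phi$. The symmetry just proved gives
\[
g_\phi g_\psi=g_\psi g_\phi,\qquad g_\phi^2=\phi_0^{-1}(\phi\phi_0^{-1}\phi)=\phi_0^{-1}(\phi\phi^{-1}\phi_0)=\mathrm{id}.
\]
So the $g_\phi$ generate an elementary abelian $2$-group. All points of an orbit $O$ have the same stabilizer. Hence $O$ can be identified with a space $\FF_2^{r(O)}$ on which the group acts by translations. To compute the identification, start from one point and keep a generator whenever it enlarges, and thus doubles, the orbit found so far.

Do this for every component. The maps $\phi_0$ have disjoint images, so together they form a permutation. On each component $\pi=\phi_0g_\pi$, which has the form \eqref{eq:family}.

\subsection{Proof of Lemma \ref{lem:certify}}\label{pf:certify}
Define a Markov chain on the $4n$ states $(\chi,z)$ and $(i,z)$, where $\chi$ is a row, $i$ is a column and $z=\pm1$. It moves between $(\chi,z)$ and $(i,z\sigma_{\chi i})$, in either direction, with probability $w_{\chi i}$. Its transition matrix $P$ is symmetric, so the uniform law is stationary. Let $\tau=\lfloor1/(4\delta)\rfloor\ge1/(8\delta)$. Put $(\chi,i)$ in $\cT$ if the two laws
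\begin{align}\label{eq:laws}
P^{\tau}\big((\chi,1),\cdot\big)\qquad\text{and}\qquad P^{\tau-1}\big((i,\sigma_{\chi i}),\cdot\big)
\end{align}
have total variation distance less than $1/2$.

For (a), let $(d,s)$ be good, and define $h(\chi,z)=zd_\chi$ and $h(i,z)=zs_i$. From any state, one step changes $h$ with probability at most $\delta$. So after at most $\tau$ steps, $h$ has its initial value with probability at least $3/4$. If $d_\chi s_i\ne\sigma_{\chi i}$, the two starting states in \eqref{eq:laws} have opposite values of $h$. The laws are then at distance at least $1/2$, so $(\chi,i)\notin\cT$.

For (b), let $\xi_0,\xi_1,\dots$ be the stationary chain. Let $H_j=H(\xi_j\mid\xi_0)$ be the conditional entropy in nats. By the Markov property and stationarity, for $j\ge1$,
\[
I_j\triangleq I(\xi_1;\xi_j\mid\xi_0)=H_j-H_{j-1}.
\]
The data processing inequality gives $I_{j+1}\le I_j$. Since $H_0=0$ and $H_\tau\le\ln(4n)$,
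\[
\mathbb E\,\mathrm{KL}\big(P^{\tau-1}(\xi_1,\cdot)\,\big\|\,P^\tau(\xi_0,\cdot)\big)=I_\tau\le\frac{\ln(4n)}\tau\le8\delta\ln(4n).
\]
The pair $(\xi_0,\xi_1)$ equals the pair of starting states in \eqref{eq:laws} with probability $w_{\chi i}/(4n)$. If $(\chi,i)\notin\cT$, Pinsker's inequality shows that the divergence on this event is at least $1/2$. Thus $\sum_{(\chi,i)\notin\cT}w_{\chi i}/(8n)\le8\delta\ln(4n)$, which is (b).

\subsection{Proof of Theorem \ref{thm:alg}}\label{pf:alg}
By Lemma \ref{lem:value} it suffices to prove the first inequality. For $\eps>1/25$ it follows from $\|X-X_0\|_F^2\le4n$.

Let $\eps\le1/25$. By Lemma \ref{lem:linear} and \eqref{eq:fourier}, there are $t^*$ and $S^*=\diag(s^*)$ such that $\diag(d(t^*))B-AS^*$ has operator norm at most $\eps$. Every row and column of this matrix has norm at most $\eps$. In particular, $\big\||A|-|B|\big\|_F^2\le\eps^2n$. Moreover, an entry at which $(t^*,s^*)$ violates \eqref{eq:parity} has square at least $w_{\chi i}=A_{\chi i}^2$. The matrix $w$ is doubly stochastic because $A$ is orthogonal. So $(d(t^*),s^*)$ is good for $\delta=\eps^2$, and the system in Step 3 is solvable by Lemma \ref{lem:certify}(a).

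Let $(t,s)$ be any solution. For entries outside $\cT$, use $(a+b)^2\le8a^2+2(a-b)^2$. Then \eqref{eq:fourier} and Lemma \ref{lem:certify}(b) give
\[
\|X-X_0\|_F^2\le2\big\||A|-|B|\big\|_F^2+8\sum_{(\chi,i)\notin\cT}w_{\chi i}\le2\eps^2n+512\,\eps^2n\ln(4n).
\]

\subsection{Proof of Lemma \ref{lem:blocks}}\label{pf:blocks}
Give each vertex $u$ a vector of unknowns $z_u\in\FF_2^\Sigma$, subject to
\begin{align}\label{eq:abss}
\sum_lz_u(l)=1\quad\text{for every vertex }u,\qquad z_v(l')=\sum_{l:\,p_e(l)=l'}z_u(l)\quad\text{for every }e=(u,v)\text{ and }l'.
\end{align}
A labeling of value $1$ gives a solution in unit vectors. If \eqref{eq:abss} has no solution, the value is not $1$, and we output $m=1$ and $\cA=\{(1,\dots,1)\}$.

Otherwise, we use the following family of hash maps. Let $b=\lceil\log|\Sigma|\rceil+1$. Assign to the labels $l$ pairwise independent uniform pairs, each consisting of a bucket $q(l)\in[r/2]$ and a string in $\{0,1\}^b$. Affine maps over the field of order $2^br/2$ provide a sample space of polynomial size. Let the level $i(l)$ be the position of the first one in the string, or $b+1$ if there is none. Choose independent uniform bits $\kappa_1,\dots,\kappa_{b+1}$, and put
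\[
h(l)=\big(q(l),\kappa_{i(l)}\big)\in[r/2]\times\{0,1\}.
\]
The sample space still has polynomial size. For $z\in\FF_2^\Sigma$, let $h(z)\in\FF_2^r$ be the vector of sums of $z$ over the fibers of $h$. For every edge $(u,v)$ and every point of the sample space, form the block $h(z_u)$. Let $\cA$ be the image of the solution set of \eqref{eq:abss} under this linear map. Unit vectors hash to unit vectors, which proves (a).

For (b), fix a solution of \eqref{eq:abss}. Label each vertex $u$ independently and uniformly from the support of $z_u$, which is nonempty. For an edge $e=(u,v)$, every label in the support of $z_v$ has a preimage under $p_e$ in the support of $z_u$. So $e$ is satisfied with probability at least $1/|z_u|$. Since the value is at most $1/(2r)$, at least half of the edges have $|z_u|>r$.

Let $|z|>r$. Choose $i\in[b]$ such that $\nu\triangleq|z|\,2^{-i}\cdot2/r$ lies in $(1/4,1/2]$, and fix a bucket $q$. By pairwise independence, with probability at least $\nu-\nu^2\ge3/16$, exactly one label in the support of $z$ has bucket $q$ and level $i$. On this event, coordinate $(q,1)$ of $h(z)$ is a nonzero linear form in $\kappa$, and it equals one with probability $1/2$. Thus $\mathbb E|h(z)|\ge(r/2)(3/32)$. Averaging over the edges, the mean weight of a block is at least $3r/128\ge r/50$.

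\subsection{Proof of Proposition \ref{prop:compile}}\label{pf:compile}
{\bf Equations and ports.} For each position $j$ of the list, introduce a new variable $y'_j$ and the equation $y_{(j)}+y'_j=0$. Pad every equation to exactly three slots with new variables $o$, keeping $y'_j$ in the third slot. Give each padding variable its own equation $o+o+o=0$. In this way every equation of $\cE$, and every position of the list, owns a group of equations, and these groups are disjoint. Add further equations $o+o+o=0$ in new variables until the equations can be identified with the vertices of a graph from Theorem \ref{thm:rigid}. Let $\Gamma$ be the adjacency matrix of that graph.

Give each equation a {\it cell} of four nodes, identified with $\FF_2^2$. These are the $n$ nodes of the instance. Let $F$ be the block diagonal orthogonal matrix whose columns are the characters of the cells, with entries $\pm1/2$. Associate the three nontrivial characters of a cell, in a fixed order, with the three slots of its equation, and call them {\it ports}. The single port of $y'_j$ is the $j$-th {\it output}. The ports of any other variable form its {\it cloud}.

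{\bf The matrices.} Let $B_0$ be the $4\times4$ matrix with zero diagonal whose $(a,a')$ entry is $2$, $3$ or $4$, according to the nonzero value of $a+a'$. Put
\[
H=I\otimes B_0+\Gamma\otimes J_4,
\]
where $J_4$ is the all-ones matrix. This matrix has bounded norm. The matrix $F^THF$ consists of one block on the trivial characters and a diagonal block on the ports. Its entry at a port depends only on the slot number.

Define a block diagonal matrix $E$ in the character basis as follows. It is zero on the trivial characters and equals $M$ on the outputs. On a cloud of size $p$, choose $j$ with $p\le4^j<4p$, and take $3\cdot2^{-j}$ times the leading $p\times p$ submatrix of the symmetric Sylvester--Hadamard matrix of order $4^j$. This block has norm at most $3$.

Let $T$ be the diagonal sign matrix that equals $-1$ exactly at the third port of each equation with right side $1$. For an integer constant $L$ chosen below, put
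\begin{align}\label{eq:instance}
\hat G=LF^THF+E,\qquad G_1=F\hat GF^T,\qquad G_2=FT\hat GTF^T .
\end{align}
Since $T$ commutes with $F^THF$, we have $G_1=LH+E_1$ and $G_2=LH+E_2$, where $E_1=FEF^T$ and $E_2=FTETF^T$. We analyze these matrices first and separate their eigenvalues at the end.

{\bf Translations.} Suppose that $X$ maps every cell to itself by a translation. Then $X=FDF^T$, where $D$ is a diagonal sign matrix that equals one on the trivial characters and has product one on the ports of each cell. Every such $D$ occurs. Put $\hat Y=DT$, and read a sign $(-1)^b$ as the bit $b$. Then $\hat Y$ ranges over all assignments of bits to ports that satisfy every equation. Different ports of a cloud may receive different bits. We have
\[
\cost(X)=\|\hat G-\hat Y\hat G\hat Y\|_F^2=\|E-\hat YE\hat Y\|_F^2 .
\]
Let $y$ give each variable the majority bit of its cloud, with ties broken arbitrarily. Let $a$ be the number of cloud ports that disagree with $y$. If $a=0$, then $y$ solves $\cE$ and $\cost(X)=\Phi(y)$. Every solution arises in this way, and we denote the corresponding permutation by $X_y$.

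Now let $a\ge1$. A cloud of size $p$ with $a'\le p/2$ disagreeing ports contributes $72a'(p-a')/4^j\ge9a'$ to the cost. If a group of equations has no disagreeing port, then $y$ satisfies its equation of $\cE$, or its output carries the bit $y_{(j)}$. So the violated equations and the incorrect outputs number at most $a$ in total. Changing one output changes the cost of the output block by at most $8$, because the rows of $M$ have norm at most one. Hence
\[
\cost(X)\ge9a+\Phi(y)-8a\ge\Phi^*+1 .
\]

{\bf Other permutations.} Call a cell {\it bad} if $X$ does not map it to itself by a translation. Suppose that there are $b\ge1$ bad cells. Let $e$ be the number of nonzero entries of the integer matrix $H-XHX^T$.

If none of these entries lies inside a given cell, then that cell is mapped onto some cell by a translation. Indeed, entries of $H$ that are at least $2$ occur only inside cells, and they determine $a+a'$. This applies to all but at most $e$ cells. Extend the resulting injection to a permutation of the cells. Since $\Gamma$ has bounded degree, this permutation changes $O(e)$ edges of $\Gamma$. By Theorem \ref{thm:rigid} it moves $O(e)$ cells. Therefore $\|H-XHX^T\|_F^2\ge e\ge c_1b$ for an absolute constant $c_1>0$. Choose $L\ge31/\sqrt{c_1}$.

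The union of the bad cells is invariant under $X$. Let $X'$ be the identity on this union and agree with $X$ elsewhere. Let $\Omega$ be the set of entries whose row or column lies in a bad cell. Outside $\Omega$, the permutations $X$ and $X'$ incur the same cost. Since $X'HX'^T=H$, the matrix $H-XHX^T$ is supported on $\Omega$.

In $E_1$ and in $E_2$, the four rows of a cell have total squared norm at most $27$. So the restrictions to $\Omega$ of $E_1-XE_2X^T$ and $E_1-X'E_2X'^T$ have Frobenius norm at most $2\sqrt{54b}<15\sqrt b$. It follows that
\[
\cost(X)-\cost(X')\ge(31-15)^2b-15^2b\ge1 .
\]
The previous step gives $\cost(X')\ge\Phi^*$. Thus every permutation other than the $X_y$ has cost at least $\Phi^*+1$.

{\bf Separating the eigenvalues.} The matrix $\hat G$ has one block for the trivial characters, one for each cloud, and one for the outputs. All outputs occupy third slots, so the output block is $M$ plus a bounded multiple of the identity. It is diagonalized by $W$. The other blocks have bounded norm.

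Let $\zeta>0$ be rational. For each of the other blocks, Jacobi's method with rational rotations finds a rational orthogonal matrix that diagonalizes it up to an error of norm $\zeta$, in time polynomial in $n$ and $1/\zeta$. Let $Q$ be the direct sum of these matrices and $W$. Take the diagonal of $Q^T\hat GQ$, add $j\zeta/n$ to its $j$-th smallest entry, and call the resulting diagonal matrix $D_0$. Replace $\hat G$ by $QD_0Q^T$ in the definitions of $G_1$ and $G_2$ in \eqref{eq:instance}.

This moves $G_1$ and $G_2$ by at most $3\zeta$ in operator norm. Since $\|\hat G\|_{op}=O(\sqrt n)$, taking $\zeta$ to be a small constant times $\eta/n^2$ changes every cost by at most $\eta$. This proves (a) and (b).

Under the hypothesis of (c), some permutation has cost at most $\Phi^*+\eta$. Since $2\eta<1$, every permutation of minimum cost is an $X_y$ with $\Phi(y)\le\Phi^*+2\eta$. Up to a common reordering of columns, the eigenvector matrices are $V=FQ$ and $U=FTQ$. Hence $X_yU=F\hat YQ$. Taking $S=\hat Y$ gives
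\[
\gap(X_y)\le\|X_yU-VS\|_{op}=\|\hat YQ-Q\hat Y\|_{op}=\|YW-WY\|_{op},
\]
because $\hat Y$ is scalar on every block except the output block.

\subsection{Proof of Theorem \ref{thm:hard}}\label{pf:hard}
{\bf Construction.} Take an instance from Theorem \ref{thm:lc} with $\alpha=2$ and $N$ large. Let $r$ be the power of two in $(\frac12\log N,\log N]$, and obtain $\cA$ from Lemma \ref{lem:blocks}. Encode $t\in\cA$ by $m$ {\it tables}
\[
y_j(x)=\langle t_j,x\rangle,\qquad j\in[m],\quad x\in\FF_2^r .
\]
The encodings form an affine subspace of $\FF_2^{k_0}$, where $k_0=m2^r$. Apply Theorem \ref{thm:pcpp} to this subspace to get a system $\cE_0$ with $m_0$ equations.

Let $\cE$ consist of $k_0$ copies of $\cE_0$ and $m_0$ copies of the $k_0$ {\it folding equations}
\[
y_j(x)+y_j\big(x+(1,\dots,1)\big)=1 .
\]
All copies use the same variables. Let the list consist of $m_0$ copies of each table. Then $k=m_0k_0$, $|\cE|=2k$ and $n=\Theta(k)$. Also $2^r\le n\le N^{O(1)}$, so $r\le\log n=O(r)$.

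The order $n$ is now fixed. Let $\eps=\eps(n)$, and define $\theta\in(0,\pi/2)$ by $\tan(\theta/2)=\eps/4$. Then $\sin\theta$ and $\cos\theta$ are rational, and $2\sin\theta\le\eps$. The number $\delta\triangleq\sin^22\theta$ lies in $[\eps^2/4,\eps^2]$. In particular $\delta r\le1$, and $\delta\le1/4$ for large $N$. Put
\[
R=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix},\qquad
Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
RZR^T=\begin{pmatrix}\cos2\theta&\sin2\theta\\ \sin2\theta&-\cos2\theta\end{pmatrix}.
\]
Let $W$ and $\Delta$ be block diagonal, with blocks $R^{\otimes r}$ and $Z^{\otimes r}$ on each listed table. The rows of $M$ are unit vectors. Apply Proposition \ref{prop:compile} with $\eta=\delta2^{-r}/2$, and normalize. The result is an explicit instance with eigenvalues in $[1,2]$.

Within a table, $M(x,x')^2=\delta^{|x+x'|}(1-\delta)^{r-|x+x'|}$. For $g:\FF_2^r\to\{-1,1\}$, let $\NS(g)$ be the probability that $g$ changes when each bit of a uniform input is flipped independently with probability $\delta$. In terms of the Fourier coefficients of $g$,
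\begin{align}\label{eq:ns}
\NS(g)=\frac12\sum_{\chi\in\FF_2^r}\hat g(\chi)^2\big(1-(1-2\delta)^{|\chi|}\big).
\end{align}
For any assignment $y$, writing $g_j=(-1)^{y_j}$, we have
\begin{align}\label{eq:tablecost}
\|M-YMY\|_F^2=\frac{4k}m\sum_{j=1}^m\NS(g_j).
\end{align}

{\bf Value $1$.} The encoding of the vector in Lemma \ref{lem:blocks}(a) extends to a solution of $\cE$ with $\Phi=4k\delta$. We show that this is the minimum. Since $\delta\le1/4$, formula \eqref{eq:ns} gives
\begin{align}\label{eq:poincare}
\NS(g)\ge\delta\big(1-\hat g(0)^2\big)+\frac\delta2\sum_{|\chi|\ge2}\hat g(\chi)^2 .
\end{align}
If an assignment $y$ violates a fraction $p_j$ of the folding equations of table $j$, then $|\hat g_j(0)|\le p_j$. Therefore
\[
\Phi(y)\ge\frac km\sum_j\big(p_j+4\delta(1-p_j)\big)\ge4k\delta .
\]

So Proposition \ref{prop:compile}(c) applies. Let $y$ be a solution of $\cE$ with $\Phi(y)\le4k\delta+2\eta$. The folding equations give $\hat g_j(0)=0$ for all $j$. A nonzero Fourier coefficient has absolute value at least $2^{-r}$, and $k/m\ge2^r$. By \eqref{eq:tablecost} and \eqref{eq:poincare}, a nonzero coefficient with $|\chi|\ge2$ would give $\Phi(y)\ge4k\delta+2\delta2^{-r}>4k\delta+2\eta$.

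Hence every $g_j$ has all its Fourier weight on $|\chi|=1$. Such a sign function equals $\pm(-1)^{x_i}$ for some $i$. On each listed table, $Y$ therefore acts as $\pm Z$ on one tensor factor and as the identity on the others. Consequently
\[
\|YW-WY\|_{op}=\|ZR-RZ\|_{op}=2\sin\theta\le\eps,
\]
and every optimal permutation has gap at most $\eps$.

{\bf Value at most $(\log N)^{-2}$.} This value is at most $1/(2r)$. Let $y$ be any assignment. If it violates at least a $\beta$ fraction of $\cE_0$, then $\Phi(y)\ge\beta k\ge\beta k\delta r$.

Otherwise, its tables are within total Hamming distance $k_0/800$ of the encoding of some $t\in\cA$. At most $m/200$ tables differ from that encoding in more than a quarter of their entries. By Lemma \ref{lem:blocks}(b), at least $m/100$ blocks have $|t_j|\ge r/100$. So at least $m/200$ tables have both $\hat g_j(t_j)\ge1/2$ and $|t_j|\ge r/100$. For each of them, \eqref{eq:ns} gives
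\[
\NS(g_j)\ge\tfrac18\big(1-e^{-\delta r/50}\big)\ge\delta r/800 .
\]
By \eqref{eq:tablecost}, $\Phi(y)\ge k\delta r/40000$.

Thus $\Phi^*-\eta=\Omega(k\delta r)=\Omega(\eps^2n\log n)$, with absolute constants. By Proposition \ref{prop:compile}(b), every permutation of the normalized instance has $\Lambda-f(X)=\cost(X)/2=\Omega(\eps^2n\log n)$. Since $\Lambda\le4n$, the theorem follows.

\subsection{Proof of Theorem \ref{thm:spike}}\label{pf:spike}
{\bf Construction.} Take an instance from Theorem \ref{thm:lc} with $\alpha=2K+2$ and $N$ large. Let $r$ be the largest power of two not exceeding $(\log N)^{2K+1}$, and obtain $\cA$ from Lemma \ref{lem:blocks}. This time apply Theorem \ref{thm:pcpp} to $\cA$ itself, which has $k_0=mr$ coordinates. Let $\cE_0$ be the resulting system, with $m_0$ equations, and put $k_1=m_0k_0$. Choose an integer $\ell$ with $2k_1\le\ell^2\le8k_1$.

The list has positions $0,1,\dots,\ell^2$. Positions $1,\dots,k_1$ hold $m_0$ copies of the $k_0$ coordinates. Every other position holds a new variable $o$. The system $\cE$ consists of
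\begin{itemize}
\item[-] $k_0$ copies of $\cE_0$;
\item[-] the equation $o=0$ for each new variable;
\item[-] for each block, $m_0$ copies of a chain of $r+1$ equations which uses auxiliary partial sums to state that the block has odd weight.
\end{itemize}
Thus $n=\Theta(k_1)$ and $\log n=O(\log N)$.

Let $e_0$ be the unit vector at position $0$. Let $h$ be the unit vector that is zero there and equals $1/\ell$ elsewhere. Put
\[
w=e_0-h,\qquad W=I-ww^T,\qquad\Delta=\tfrac\ell4\,e_0e_0^T .
\]
Then $W$ is a reflection with $We_0=h$, and $M=\frac\ell4hh^T$ has rows of norm at most $1/4$. Apply Proposition \ref{prop:compile} with $\eta=1/8$, and normalize. The instance is explicit and positive definite. All eigenvalues except the largest lie in $[1,2]$, and $\Lambda=O(n+\ell^2)=O(k_1)$.

For an assignment $y$, let $a_1$ count the ones in positions $1,\dots,k_1$, and let $a_2$ count the ones in later positions. Then
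\[
\|M-YMY\|_F^2=\psi(a_1+a_2),\qquad\psi(a)\triangleq\frac{a(\ell^2-a)}{2\ell^2}.
\]
The function $\psi$ is $\frac12$-Lipschitz on $[0,\ell^2]$. On $[0,k_1]$ it is increasing and satisfies $a/4\le\psi(a)\le a/2$.

{\bf Value $1$.} Lemma \ref{lem:blocks}(a) gives a solution of $\cE$ with $\Phi=\psi(k_1/r)$. For any assignment $y$, let $b$ be $m_0$ times the number of zero blocks. Then $y$ violates at least $b+a_2$ equations, and $a_1\ge k_1/r-b$. Hence
\[
\Phi(y)\ge b+a_2+\psi(k_1/r)-(b+a_2)/2\ge\psi(k_1/r),
\]
so Proposition \ref{prop:compile}(c) applies. A solution with $\Phi(y)\le\psi(k_1/r)+1/4$ has $a_2=0$, $Ye_0=e_0$ and $a_1\le2k_1/r+1\le3k_1/r$. For such a solution,
\[
\|YW-WY\|_{op}=\|(Yw)(Yw)^T-ww^T\|_{op}\le2\sqrt2\,\|Yh-h\|=\frac{4\sqrt{2a_1}}\ell\le\frac7{\sqrt r}.
\]
For large $N$ this is at most $(\log n)^{-K}$.

{\bf Value at most $(\log N)^{-2K-2}$.} This value is at most $1/(2r)$. If $y$ violates at least a $\beta$ fraction of $\cE_0$, then $\Phi(y)\ge\beta k_1$. Otherwise, Theorem \ref{thm:pcpp} and Lemma \ref{lem:blocks}(b) give $a_1\ge k_1/50-k_1/800\ge k_1/100$. In that case
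\[
\Phi(y)\ge a_2+\psi(a_1)-a_2/2\ge k_1/400 .
\]
By Proposition \ref{prop:compile}(b), every permutation has $\Lambda-f(X)=\Omega(k_1)=\Omega(\Lambda)$, with absolute constants. This proves the theorem.

\begin{thebibliography}{99}
\bibitem{feizi} S.~Feizi, G.~Quon, M.~Recamonde-Mendoza, M.~M\'edard, M.~Kellis, and A.~Jadbabaie, ``Spectral alignment of graphs,'' arXiv:1602.04181.

\bibitem{finke} G.~Finke, R.~E. Burkard, and F.~Rendl, ``Quadratic assignment problems,'' \emph{North-Holland Mathematics Studies}, vol.~132, 1987.

\bibitem{umeyama} S.~Umeyama, ``An eigendecomposition approach to weighted graph matching problems,'' \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, vol.~10, 1988.

\bibitem{glm} L.~Ganassali, M.~Lelarge, and L.~Massouli\'e, ``Spectral alignment of correlated Gaussian matrices,'' arXiv:1912.00231.

\bibitem{fmwx} Z.~Fan, C.~Mao, Y.~Wu, and J.~Xu, ``Spectral graph matching and regularized quadratic relaxations I: The Gaussian model,'' arXiv:1907.08880.

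\bibitem{mvvw} L.~Massouli\'e, S.~M. Varma, L.~Vassaux, and I.~Waldspurger, ``Phase transition in convex relaxations for graph alignment,'' arXiv:2606.15581.

\bibitem{lm} F.~T. Leighton and G.~L. Miller, ``Certificates for graphs with distinct eigenvalues,'' manuscript, 1979.

\bibitem{bgm} L.~Babai, D.~Yu. Grigoryev, and D.~M. Mount, ``Isomorphism of graphs with bounded eigenvalue multiplicity,'' in \emph{STOC}, 1982.

\bibitem{hds} S.~Hordan, N.~Dym, and T.~Seppelt, ``Weisfeiler-Leman is incomplete on simple spectrum graphs, so canonicalize them,'' arXiv:2605.23446.

\bibitem{abk} Y.~Aflalo, A.~Bronstein, and R.~Kimmel, ``On convex relaxation of graph isomorphism,'' \emph{Proceedings of the National Academy of Sciences}, vol.~112, 2015.

\bibitem{mms} K.~Makarychev, R.~Manokaran, and M.~Sviridenko, ``Maximum quadratic assignment problem: Reduction from maximum label cover and LP-based approximation algorithm,'' in \emph{ICALP}, 2010.

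\bibitem{grw} M.~Grohe, G.~Rattan, and G.~J. Woeginger, ``Graph similarity and approximate isomorphism,'' in \emph{MFCS}, 2018.

\bibitem{owwz} R.~O'Donnell, J.~Wright, C.~Wu, and Y.~Zhou, ``Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs,'' in \emph{SODA}, 2014.

\bibitem{dgnn} A.~Dahan, M.~Grohe, D.~Neuen, and T.~Novotn\'y, ``Robust graph isomorphism, quadratic assignment and VC dimension,'' arXiv:2604.12584.

\bibitem{kv} V.~A. Kaimanovich and A.~M. Vershik, ``Random walks on discrete groups: Boundary and entropy,'' \emph{Annals of Probability}, vol.~11, 1983.

\bibitem{bdky} I.~Benjamini, H.~Duminil-Copin, G.~Kozma, and A.~Yadin, ``Disorder, entropy and harmonic functions,'' \emph{Annals of Probability}, vol.~43, 2015.

\bibitem{cfi} J.-Y. Cai, M.~F\"urer, and N.~Immerman, ``An optimal lower bound on the number of variables for graph identification,'' \emph{Combinatorica}, vol.~12, 1992.

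\bibitem{abss} S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk, ``The hardness of approximate optima in lattices, codes, and systems of linear equations,'' \emph{Journal of Computer and System Sciences}, vol.~54, 1997.

\bibitem{nn} J.~Naor and M.~Naor, ``Small-bias probability spaces: Efficient constructions and applications,'' \emph{SIAM Journal on Computing}, vol.~22, 1993.

\bibitem{hastad} J.~H{\aa}stad, ``Some optimal inapproximability results,'' \emph{Journal of the ACM}, vol.~48, 2001.

\bibitem{py} C.~H. Papadimitriou and M.~Yannakakis, ``Optimization, approximation, and complexity classes,'' \emph{Journal of Computer and System Sciences}, vol.~43, 1991.

\bibitem{ds} I.~Dinur and D.~Steurer, ``Analytical approach to parallel repetition,'' in \emph{STOC}, 2014.

\bibitem{bghsv} E.~Ben-Sasson, O.~Goldreich, P.~Harsha, M.~Sudan, and S.~Vadhan, ``Robust PCPs of proximity, shorter PCPs, and applications to coding,'' \emph{SIAM Journal on Computing}, vol.~36, 2006.

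\bibitem{gw} O.~Goldreich and A.~Wigderson, ``Robustly self-ordered graphs: Constructions and applications to property testing,'' in \emph{Computational Complexity Conference}, 2021.
\end{thebibliography}
\end{document}
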